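\documentclass{article}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\par\medskip}

\newcommand{\vp}{\varphi}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\D}[1]{\mathbf{D}_{#1}}
\newcommand{\K}[1]{\mathbf{K}_{#1}}
\newcommand{\E}[1]{\mathbf{E}_{#1}}
\newcommand{\M}{\widehat{\mathbf{D}}_{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lab}[1]{\langle #1\rangle}
\newcommand{\fm}[1]{\mathsf{#1}}

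\begin{document}

\title{A decidability dichotomy for coalitional temporal-epistemic
logics of linear time with asynchronous perfect recall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend \textbf{LTL} with an operator of distributed knowledge for each
member of a family $\F$ of coalitions, without common knowledge. For every
$\F$, we determine whether satisfiability (at an arbitrary point) is
decidable over systems where all agents have perfect recall and synchrony is
not assumed. It is decidable if $\F$ meets a colouring condition, and
$\Sigma^1_1$-complete otherwise. When there are at least two agents and $\F$
contains the coalition of all of them, the condition is that $\F$ be
3-colourable as a hypergraph. If the condition holds and $\F$ has no
singletons, perfect recall makes no new formula valid. For agents who do not
learn, in the sense of Halpern, van der Meyden and Vardi, and again without
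synchrony, a single operator for a coalition of two agents already gives
$\Sigma^1_1$-completeness.
\end{abstract}

\section{Introduction}

The difficulty of reasoning about knowledge and time depends on what is
assumed about the agents' memory. Halpern and Vardi~\cite{HV89} classified
the resulting logics for individual and common knowledge; the linear-time
results are collected in~\cite[Table~1]{HMV04}. Without common knowledge,
the logic of agents with \emph{perfect recall} is decidable for any number
of agents, and the logic of one agent with \emph{no learning} is
EXPSPACE-complete. Neither result depends on synchrony. Goranko and
Shkatov~\cite{GS09} added distributed and common knowledge for all
coalitions. They gave an exponential-time tableau procedure for systems
with no assumptions on memory, found that synchrony makes no difference
there either, and proposed the EXPSPACE-hard logics of~\cite{HV89} as the
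next target. This raises the question of how much coalitional reasoning
remains decidable once knowledge and time interact.

In this paper we answer the question for distributed knowledge in
asynchronous systems, by which we mean that synchrony is not assumed. In a
synchronous system, a coalition inherits perfect recall and no learning from
its members, and so behaves like one more agent. In an asynchronous system
it does not, because its members do not know how their steps were
interleaved. We consider every family $\F$ of coalitions, and the language
with `next', `until' and the operators $\D{A}$ for $A\in\F$. As
in~\cite{GS09,HMV04}, a formula may be satisfied at any point of a run.

Call a set of agents \emph{free} if it includes no member of $\F$. Call $\F$
\emph{tame} if one free set can be removed so that what remains of each
non-singleton member of $\F$ is a union of two free sets. Our main result
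(Theorem~\ref{thm:main}) is that, under perfect recall,
\begin{center}
\emph{satisfiability is decidable if $\F$ is tame, and $\Sigma^1_1$-complete
otherwise.}
\end{center}
For families without singletons there are only two extremes. Either perfect
recall adds no validities, so that the procedure of~\cite{GS09} applies
unchanged, or the logic has no recursive axiomatization. For instance, the
logic of all coalitions of size at least $k$ among $m\geq2$ agents, where
$1\le k\le m$, is decidable exactly when $m\leq3(k-1)$. The nested pair of
operators $\K{a}$ and $\D{\{a,b\}}$ is enough for $\Sigma^1_1$-completeness.
Under no learning, as defined in~\cite{HMV04}, the operator $\D{\{a,b\}}$
alone is enough (Theorem~\ref{thm:nl}). Thus the asynchronous linear-time
logics listed as EXPSPACE-complete in~\cite{HMV04} become highly undecidable
when their one agent is replaced by a pair.

The closest earlier undecidability result we know of is due to
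Tripakis~\cite{Tri04}. He reduced Post's correspondence problem to joint
observability of a regular language by two asynchronous observers. There the
system and each observer's view are given, whereas our languages need not be
able to refer to any individual's view. That distributed knowledge differs
from the knowledge of a group observing as one agent is noted by Chong and
van der Meyden~\cite{CM14}. Model checking with perfect recall and with no
learning is studied in~\cite{BMM24}, and a dynamic logic of asynchronous
distributed knowledge is axiomatized in~\cite{BDL26}. These works do not
address the satisfiability problems considered here.

\section{The logics}

\subsection{Syntax}

Let $\Sigma$ be a finite, non-empty set of agents. A \emph{coalition} is a
non-empty subset of $\Sigma$; it is \emph{proper} if it has at least two
members (it may equal $\Sigma$). For a family $\F$ of coalitions, the
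language $\lang(\F)$ is given by
\[
\vp := p\mid\neg\vp\mid(\vp\wedge\vp)\mid\nxt\vp\mid(\vp\until\vp)\mid\D{A}\vp ,
\]
where $p$ ranges over a countably infinite set of atoms and $A$ over $\F$.
We write $\K{a}$ for $\D{\{a\}}$ and $\M$ for $\neg\D{A}\neg$. The operators
$\Diamond$ and $\Box$ are defined as usual and include the present. For
$G\in\F$, we put
\[
\E{G}\vp=\bigwedge\{\D{B}\vp\mid B\in\F,\ B\subseteq G\}.
\]
The \emph{depth} of a formula is the greatest nesting of epistemic operators
in it.

\subsection{Semantics}

We use the models of~\cite{GS09}, leaving out the set of states, on which
satisfaction does not depend.

\begin{definition}
A \emph{temporal-epistemic model} (TEM) consists of a non-empty set $R$ of
\emph{runs}, an equivalence relation $\sim_a$ on the set $R\times\nat$ of
\emph{points} for each $a\in\Sigma$, and a labelling of points by sets of
atoms. We put ${\sim_A}=\bigcap_{a\in A}\sim_a$. Atoms and Boolean
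connectives are interpreted as usual, and
\begin{itemize}
\item $(r,n)\Vdash\nxt\vp$ iff $(r,n+1)\Vdash\vp$;
\item $(r,n)\Vdash\vp\until\psi$ iff, for some $i\geq n$, $(r,i)\Vdash\psi$
and $(r,j)\Vdash\vp$ whenever $n\leq j<i$;
\item $x\Vdash\D{A}\vp$ iff $y\Vdash\vp$ for all $y\sim_Ax$.
\end{itemize}
A formula is \emph{satisfiable} in a class of TEMs if it holds at some point
of some member of the class.
\end{definition}

The \emph{local state} of $a$ at a point is the $\sim_a$-class of that
point. An agent is \emph{idle} in the step from $(r,n)$ to $(r,n+1)$ if its
local state does not change; otherwise it \emph{moves}. The \emph{history}
of $a$ at $(r,n)$ is its sequence of local states at $(r,0),\ldots,(r,n)$,
with consecutive repetitions removed. Its \emph{future} is obtained likewise
from $(r,n),(r,n+1),\ldots$. The following conditions are taken
from~\cite{HMV04}.

\begin{definition}
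The relation $\sim_a$ has \emph{perfect recall} if $a$ has the same history
at any two $\sim_a$-related points, and \emph{no learning} if $a$ has the
same future at any two such points. A TEM has one of these properties if all
the $\sim_a$ do. It has a \emph{unique initial state} if
$(r,0)\sim_\Sigma(r',0)$ for all runs $r,r'$.
\end{definition}

Under perfect recall a local state $l$ determines its history. We write
$l-j$ for the entry $j$ places before the last one, if there is such an
entry; then $(l-j)-j'=l-(j+j')$. Under no learning, $l+j$ is defined dually.

\begin{lemma}\label{lem:upper}
Under any combination of these three conditions, satisfiability for
$\lang(\F)$ is in $\Sigma^1_1$.
\end{lemma}

\begin{proof}
Start with a run on which $\theta$ is satisfied, and repeatedly add runs
witnessing the formulae $\neg\D{A}\vp$ true on the runs already chosen. This
gives a countable submodel satisfying $\theta$, and the three conditions
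survive the deletion of runs. It is an arithmetical property of a set of
integers that it codes such a model together with the truth values of the
subformulae of $\theta$.
\end{proof}

\subsection{Tame families}

\begin{definition}\label{def:tame}
A set $I\subseteq\Sigma$ is \emph{free} if it includes no member of $\F$. A
set \emph{splits} if it is the union of two free sets. The family $\F$ is
\emph{tame} if there is a free set $I$ such that $A\setminus I$ splits for
every proper $A\in\F$.
\end{definition}

Subsets of free sets are free. Hence a subset of a set that splits also
splits, and the two parts can be taken disjoint. The next example shows how
these notions arise.

\begin{example}\label{ex:four}
Let $\F$ consist of all proper coalitions of four agents. Then
\[
\E{\Sigma}\nxt p\wedge\nxt\E{\Sigma}(s\wedge\nxt\neg s)\ \to\ \nxt\D{\Sigma}p
\]
is valid under perfect recall. Suppose that the antecedent holds at $x$, let
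$y$ be the successor of $x$, and let $y'\sim_\Sigma y$. By the second
conjunct, at most one agent is idle in the step into $y$. So $y'$ has a
predecessor $x'$, and at most one agent is idle in the step into $y'$. Two
agents therefore move in both steps. By perfect recall they cannot
distinguish $x$ from $x'$, whence $y'\Vdash p$. With three agents the
formula is not valid under perfect recall, as Theorem~\ref{thm:pseudo} will
show.
\end{example}

\section{Pseudo-models}\label{sec:pseudo}

In this section and the next, $\F$ is tame and $I$ is as in
Definition~\ref{def:tame}. Let $S=\{c\mid\{c\}\in\F\}$, and let $\PP$ be the
set of proper members of $\F$. No free set meets $S$. Consequently, neither
$I$ nor any member of $\PP$ meets $S$.

\begin{definition}\label{def:pseudo}
A \emph{pseudo-model} is defined like a TEM, except that each $\D{B}$ is
interpreted by its own equivalence relation $\approx_B$. We require that
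${\approx_A}\subseteq{\approx_B}$ whenever $B\subseteq A$ are in $\F$, and
that $\approx_{\{c\}}$ have perfect recall for each $c\in S$.
\end{definition}

Nothing is assumed here about the memory of proper coalitions. To turn a
pseudo-model into a model we unravel it, as in~\cite{FHV92,GS09}. The new
task is to give every run a past that agrees with what each agent remembers,
but which no operator of $\lang(\F)$ can reach.

\begin{lemma}\label{lem:realize}
If $\theta\in\lang(\F)$ is satisfiable in a pseudo-model, then it is
satisfiable in a TEM with perfect recall and a unique initial state.
\end{lemma}

\begin{proof}
We first build a tree of \emph{pieces}. A piece $\pi$ has a \emph{source}
$x_\pi=(r,n)$ in the pseudo-model. It consists of \emph{live points}
$(\pi,i)$, $i\in\nat$, with images $h(\pi,i)=(r,n+i)$. The source of the
root satisfies $\theta$. Each piece $\pi$ has
\begin{itemize}
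\item a \emph{$c$-child} with source $y$, for all $c\in S$ and
$y\approx_{\{c\}}x_\pi$;
\item an \emph{$(m,A)$-child} with source $y$, for all $m\in\nat$,
$A\in\PP$ and $y\approx_Ah(\pi,m)$.
\end{itemize}
If $\pi'$ is an $(m,A)$-child of $\pi$, we join $(\pi',0)$ to $(\pi,m)$ by a
\emph{link} labelled $A$. The connected components under links are called
\emph{sites}. Each site is a tree with a unique top point $(\pi,i)$, the one
whose piece is closest to the root. Its \emph{rank} is the pair (distance of
$\pi$ from the root, $i$). Ranks are ordered lexicographically.

\smallskip\noindent\emph{Local states.}
The local states of each agent will form a tree with root $\bot$. We assign
states other than $\bot$ to live points as follows.
\begin{enumerate}
\item Let $a\notin S$. If $\pi'$ is an $(m,A)$-child of $\pi$ with $a\in A$,
then the state of $a$ at $(\pi',0)$ is its state at $(\pi,m)$. At the first
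point of any other piece, its state is a new child of $\bot$.
\item An agent in $I$ keeps its state throughout each piece.
\item An agent outside $S\cup I$ is called \emph{fast}. Its state at
$(\pi,i+1)$ is a new child of its state at $(\pi,i)$.
\item Let $c\in S$, and let $\pi^c$ be the nearest ancestor of $\pi$,
possibly $\pi$ itself, that is not a $c$-child. The state of $c$ at
$(\pi,i)$ is $(\pi^c,l)$, where $l$ is the $\approx_{\{c\}}$-class of
$h(\pi,i)$. Its parent is $\bot$ if $x_{\pi^c}\in l$, and $(\pi^c,l-1)$
otherwise.
\end{enumerate}
In clause 4 we have $x_\pi\approx_{\{c\}}x_{\pi^c}$, so the state of $c$ at
$(\pi,0)$ is a child of $\bot$. Along every piece, each agent either keeps
its state or passes to a child of it; for $c\in S$ this follows from perfect
recall. Each state of a fast agent other than $\bot$ occurs in just one
site, and its parent is $\bot$ or occurs in a site of smaller rank.

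For live points, write $y\sim_By'$ if all agents of $B$ have the same states
at $y$ and $y'$. We claim that, for $B\in\F$ and live $y$,
\begin{equation}\label{eq:morphism}
\{h(y')\mid y'\text{ is live and }y'\sim_By\}=\{x\mid x\approx_Bh(y)\}.
\end{equation}
Let $y=(\pi,m)$. Suppose first that $B=\{c\}$. The inclusion $\subseteq$ is
immediate. If $(r,n)\approx_Bh(y)$, perfect recall gives $n'\leq n$ with
$(r,n')\approx_Bx_\pi$, and the $c$-child of $\pi$ with source $(r,n')$
contains the required $y'$. Now suppose that $B$ is proper. The inclusion
$\supseteq$ is witnessed by the $(m,B)$-children of $\pi$. For $\subseteq$,
let $y'\sim_By$. As $I$ is free, $B$ contains a fast agent, so $y$ and $y'$
lie in one site. Going down a link, an agent $a\notin S$ keeps its state if
it belongs to the label, and otherwise gets a new one. Hence all labels on
the path between $y$ and $y'$ include $B$, and $h(y)\approx_Bh(y')$.

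\smallskip\noindent\emph{Pasts.}
We extend each piece $\pi$ to a run by a finite prefix. Call the states at
$(\pi,0)$ the \emph{targets}. If $\pi$ is an $(m,A)$-child, partition
$A\setminus I$ into free sets $J_1,J_2$; otherwise let $J_1=J_2=\emptyset$.
The target of every agent outside $J_1\cup J_2$ is a child of $\bot$. The
prefix begins with all agents at $\bot$. First, the agents of $J_1$ descend
to their targets, one edge at a time. After that, the agents of $J_2$
descend to the parents of their targets. One more step, in which all agents
outside $J_1$ move, leads to $(\pi,0)$.

Let $\sim_a$ be equality of the states of $a$. Label live points as their
images are labelled, and prefix points arbitrarily. On each run, every agent
descends its tree from the root. So this TEM has perfect recall and a unique
initial state.

Suppose that a point in the prefix of $\pi$ is $\sim_B$-related to a live
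point $y$, where $B\in\F$. No agent is at $\bot$ at $y$, so
$B\subseteq J_1\cup J_2$. Both sets are free, so $B$ contains some $a\in J_1$
and some $b\in J_2$. Since $b$ has left $\bot$, agent $a$ is at its target,
and thus $y$ lies in the site of $(\pi,0)$. But $b$ is at a proper ancestor
of its target, and that state occurs only in a site of smaller rank. This is
a contradiction.

The live points are therefore closed under successors and under $\sim_B$ for
all $B\in\F$. By~\eqref{eq:morphism} and induction on formulae, $h$
preserves and reflects the truth of formulae of $\lang(\F)$.
\end{proof}

\begin{theorem}\label{thm:pseudo}
Let $\F$ be tame. A formula of $\lang(\F)$ is satisfiable under perfect
recall, with or without a unique initial state, iff it is satisfiable in a
pseudo-model. If $\F$ has no singletons, this holds iff the formula is
satisfiable in an arbitrary TEM.
\end{theorem}

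\begin{proof}
Every TEM with perfect recall is a pseudo-model, and so is every TEM if
$S=\emptyset$. Now apply Lemma~\ref{lem:realize}.
\end{proof}

\section{Decision procedure for tame families}

\subsection{Overview of the procedure}

If $S=\emptyset$, Theorem~\ref{thm:pseudo} and~\cite{GS09} give decidability
in exponential time. In general we have to combine agents who remember with
coalitions that do not. We do so by successively eliminating sequences of
types. The treatment of a single agent adapts the familiar subset
construction for perfect recall (cf.~\cite{MS99,HMV04}).

Fix $\theta$, of depth $d$, and let $\Phi$ be its set of subformulae. A
\emph{type} is a subset of $\Phi$ that obeys the truth conditions for the
negations and conjunctions in $\Phi$, and contains $\vp$ whenever it
contains $\D{B}\vp$. A \emph{trace} is an infinite sequence of types that
obeys the truth conditions for the $\nxt$- and $\until$-formulae in $\Phi$.
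The set $\W_0$ of traces is effectively $\omega$-regular~\cite{VW94}.

We divide $\F$ into \emph{blocks}: the block $\PP$, and a block $\{\{c\}\}$
for each $c\in S$. There are no inclusions between members of different
blocks.

\begin{definition}
Let $\kappa$ be a block and $\W$ a set of traces. A
\emph{$\kappa$-structure over $\W$} is a set of runs, each labelled by a
member of $\W$, with relations $\approx_B$ for $B\in\kappa$ as in
Definition~\ref{def:pseudo}. We require, for $\D{B}\vp\in\Phi$ with
$B\in\kappa$, that the type of a point $x$ contain $\D{B}\vp$ iff the types
of all $y\approx_Bx$ contain $\vp$. The set of traces occurring in such
structures is denoted $\Gamma_\kappa(\W)$.
\end{definition}

The procedure computes $\W_{j+1}=\bigcap_\kappa\Gamma_\kappa(\W_j)$ for
$j<d$. It answers ``yes'' iff $\theta$ occurs in some type of some trace in
$\W_d$.

\subsection{Trace elimination}

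\begin{lemma}\label{lem:regular}
Given a B\"uchi automaton for $\W$, one can compute a B\"uchi automaton for
$\Gamma_\kappa(\W)$.
\end{lemma}

\begin{proof}
Let first $\kappa=\PP$. For $B\in\PP$, write $t\equiv_Bt'$ if the types
$t,t'$ contain the same formulae $\D{B'}\vp$ with $B'\subseteq B$. Call a
set $\Theta$ of types \emph{stable} if
\begin{itemize}
\item each type in $\Theta$ occurs in a member of $\W\cap\Theta^\omega$;
\item whenever $t\in\Theta$ omits $\D{B}\vp\in\Phi$, with $B\in\PP$, some
$t'\in\Theta$ with $t'\equiv_Bt$ omits $\vp$.
\end{itemize}
Stability is decidable. The types occurring in a $\PP$-structure over $\W$
form a stable set. Conversely, if $\Theta$ is stable, the members of
$\W\cap\Theta^\omega$ form a $\PP$-structure when points are related
according to $\equiv_B$. Hence $\Gamma_\PP(\W)$ is the finite union of the
sets $\W\cap\Theta^\omega$ with $\Theta$ stable.

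Now let $\kappa=\{\{c\}\}$. We may assume that the states of the automaton
are labelled by types and that it accepts the label sequences of its
accepting paths. The \emph{view} of a type is its set of $\K{c}$-formulae.
The \emph{record} of a finite sequence of types is its sequence of views,
with consecutive repetitions removed. For a record $\eta$, let $Z(\eta)$ be
the set of last states of the finite paths that begin in an initial state
and have record $\eta$. When $\eta$ is extended by a different view $k$, the
set $Z(\eta k)$ consists of the states reachable from $Z(\eta)$ in one or
more steps through states with view $k$. Thus a deterministic finite
\emph{monitor} can maintain $Z(\eta)$ along a trace.

Call a set $\ZZ$ of non-empty monitor values \emph{stable} if the following
holds for each $Z\in\ZZ$ and each $\K{c}\vp\in\Phi$ missing from the common
view of the states in $Z$. There are a state $q\in Z$ whose label omits
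$\vp$, and an accepting path from $q$ along which the monitor, started at
$Z$, stays in $\ZZ$. This is decidable by emptiness tests. Let $\W_\ZZ$
consist of the traces in $\W$ along which the monitor stays in $\ZZ$. We
show that $\Gamma_\kappa(\W)$ is the union of the $\W_\ZZ$ with $\ZZ$
stable.

Given a $\kappa$-structure over $\W$, let $\ZZ$ be the set of monitor values
at its points. Related points have the same view, and hence, by perfect
recall, the same record. If a point with record $\eta$ omits $\K{c}\vp$,
some related point omits $\vp$. An accepting path for the trace of the
latter supplies $q\in Z(\eta)$ and the required continuation. So $\ZZ$ is
stable, and all traces of the structure lie in $\W_\ZZ$.

Conversely, let $\ZZ$ be stable. Take $\W_\ZZ$ as the set of runs, and
relate points with equal records. This relation has perfect recall. If a
point contains $\K{c}\vp$, so do all related points, and they contain $\vp$.
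If a point with record $\eta$ omits $\K{c}\vp$, take $q\in Z(\eta)$ and an
accepting path as in the definition of stability. Precede it by a path from
an initial state to $q$ with record $\eta$. The monitor values on this
initial part are the $Z(\eta')$ for non-empty prefixes $\eta'$ of $\eta$,
which lie in $\ZZ$. We obtain a trace in $\W_\ZZ$ with a related point
omitting $\vp$.
\end{proof}

\subsection{Soundness and completeness}

\begin{lemma}\label{lem:correct}
The procedure answers ``yes'' iff $\theta$ is satisfiable in a pseudo-model.
\end{lemma}

\begin{proof}
Label each point of a pseudo-model by the members of $\Phi$ true at it. By
induction on $j$, all the resulting traces belong to every $\W_j$. This
proves one direction.

For the other, start with one run of \emph{level} $d$, labelled by a trace
from $\W_d$ in which $\theta$ occurs. Runs of level $j$ will have labels in
$\W_j$. Whenever a run of level $j\geq1$ does not yet belong to a
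$\kappa$-structure, take a fresh $\kappa$-structure over $\W_{j-1}$
containing its trace. Identify a run with that trace with the given run, and
give the other runs level $j-1$. On runs of level $0$, let the relations
still undefined be the identity. Each run lies in at most one
$\kappa$-structure for each $\kappa$, so we obtain a pseudo-model, with
atoms read off the types.

A formula $\vp\in\Phi$ of depth at most $j$ holds at a point of level $j$
iff it belongs to the type of that point. This follows by induction on
$\vp$. In the epistemic case $j\geq1$, so the point lies in a structure for
the relevant block, all of whose runs have level at least $j-1$. In
particular, $\theta$ is satisfied.
\end{proof}

\begin{theorem}\label{thm:decidable}
If $\F$ is tame, satisfiability for $\lang(\F)$ under perfect recall, with
or without a unique initial state, is decidable.
\end{theorem}

\begin{proof}
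Combine Theorem~\ref{thm:pseudo} with Lemmas~\ref{lem:regular}
and~\ref{lem:correct}.
\end{proof}

\section{Undecidability for the remaining families}\label{sec:hard}

\subsection{Overview of the reduction}

Under perfect recall, a $\sim_A$-class can be entered from only boundedly
many classes. If a formula exhibits that many predecessors with different
marks, then any two predecessors with the same mark coincide. Applied two
steps back, this closes the squares of a grid. A similar use of counting is
known in description logics with number restrictions~\cite{BS99}; here the
bound comes from the semantics.

The obstacle is that the language has no past operators. A point can carry
an atom that reports the mark of its predecessor, but the report may be
false if the predecessor is beyond the reach of the formula, as the prefixes
in Lemma~\ref{lem:realize} are. When $\F$ is not tame, we force two
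consecutive steps at which no predecessor can be hidden in this way. We then
show that this property propagates forward for ever.

A \emph{tiling system} consists of a finite set $T$, relations
$H_1,H_2\subseteq T^2$ and subsets $T_1,T_2,T_*$ of $T$, such that
\begin{itemize}
\item if $(t,t')\in H_i$, then $t'\notin T_i$, and $t\in T_{3-i}$ iff
$t'\in T_{3-i}$;
\item if $(t,t')\in H_1$, then $t\in T_*$ iff $t'\in T_*$.
\end{itemize}
A \emph{solution} is a map $\tau:\nat^2\to T$ such that
$(\tau(i,j),\tau(i+1,j))\in H_1$ and $(\tau(i,j),\tau(i,j+1))\in H_2$ for
all $i,j$, $\tau(0,0)\in T_1\cap T_2$, and $\tau(0,j)\in T_*$ for infinitely
many $j$. In a solution, $\tau(i,j)\in T_1$ iff $i=0$, and
$\tau(i,j)\in T_2$ iff $j=0$.

Harel~\cite{Har85} proved that it is $\Sigma^1_1$-complete to decide whether
a finite set of tiles can tile $\nat^2$ with a designated tile occurring
infinitely often in the first column. This reduces to solvability of tiling
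systems. Add to each tile three bits, for membership in $T_1$, $T_2$ and
$T_*$, and let them propagate as above. On tiles in $T_1$, require the third
bit to be set exactly for the designated tile.

\subsection{The formula}

Let $\F$ not be tame. If $\F$ contains a proper $A$ and a singleton
$\{a\}\subseteq A$, we replace $\F$ by its subfamily $\{\{a\},A\}$, which is
not tame either. So we may assume that every proper member of $\F$ contains
an agent $b$ for which $\{b\}$ is free.

Choose a free set $I_0$ for which
\[
\G=\{G\in\F\mid G\text{ is proper and }G\setminus I_0\text{ splits}\}
\]
is maximal under inclusion. Since $\F$ is not tame, we can choose a proper
$A\in\F\setminus\G$. Then $A$ does not split, and by maximality:
\begin{description}
\item[$(*)$] if $I$ is free and $G\setminus I$ splits for all $G\in\G$, then
$A\setminus I$ does not split.
\end{description}
Let $P_1$ be the set of vectors in $\{0,1\}^A$ whose set of zero coordinates
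is free, and let $P_2=\{w+w'\mid w,w'\in P_1\}$. The zero vector is not in
$P_1$. Fix $b\in A$ with $\{b\}$ free. Let $\one$ be the all-ones vector and
$e_b$ the unit vector of $b$. Then $u_1=\one$ and $u_2=\one-e_b$ are
linearly independent members of $P_1$.

Elements $\gamma$ of $\Z_3^A$ are called \emph{marks}. Given a tiling
system, we use the following atoms: $p_\beta$ for $B\in\F$ and
$\beta\in\Z_3^B$; $p_t$ for $t\in T$; $q^1_\gamma,q^2_\gamma$ for marks
$\gamma$; $g_1,g_2$; and $f_{G,0},f_{G,1}$ for $G\in\G$. For a mark
$\gamma$, a tile $t$ and $T'\subseteq T$, put
\[
\lab{\gamma}=\D{A}\Big(p_\gamma\wedge\bigwedge_{\gamma'\neq\gamma}\neg p_{\gamma'}\Big),\quad
\lab{t}=\D{A}\Big(p_t\wedge\bigwedge_{t'\neq t}\neg p_{t'}\Big),\quad
\lab{T'}=\bigvee_{t\in T'}\lab{t},
\]
where $\gamma'$ ranges over marks and $t'$ over tiles. These formulae give
each $\sim_A$-class at most one mark and at most one tile. Let
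$\fm{Path}=g_1\vee g_2\vee\lab{T_1\cap T_2}$. Let $\fm{Loc}$ be the
conjunction of the following, over all $B\in\F$, marks $\gamma$, tiles $t$
and $i\in\{1,2\}$:
\begin{description}
\item[L1] $\bigvee_{\beta\in\Z_3^B}\D{B}(p_\beta\wedge\nxt\neg p_\beta)$;
\item[L2] $\bigvee_{\gamma'}\lab{\gamma'}$;
\item[L3] $\nxt^iq^i_\gamma\to\lab{\gamma}$;
\item[L4] $\M g_i\leftrightarrow\lab{T\setminus T_i}$;
\item[L5] $\nxt(g_i\wedge\lab{\gamma}\wedge\lab{t})\to
\fm{Path}\wedge\lab{\gamma-u_i}\wedge\lab{\{t'\mid(t',t)\in H_i\}}$.
\end{description}
Further, let
\begin{align*}
\fm{Count}&=\bigwedge_\gamma\Big(\lab{\gamma}\to
 \bigwedge_{i=1,2}\ \bigwedge_{w\in P_i}\M q^i_{\gamma-w}\Big),\\
\fm{Forget}_k&=\bigwedge_{G\in\G}
 \big(\E{G}\nxt f_{G,k}\wedge\nxt\neg\D{G}f_{G,k}\big)\qquad(k=0,1),\\
\fm{Main}&=\lab{T_1\cap T_2}\wedge\nxt g_1\wedge\Box(g_1\to\nxt g_2)
 \wedge\Box(g_2\to\nxt g_1)\wedge\Box\Diamond\lab{T_*}.
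\end{align*}
With $\E{A}^5$ denoting five iterations of $\E{A}$, the formula of the
reduction is
\[
\theta_T=\Box\D{A}\Box(\fm{Count}\wedge\E{A}^5\fm{Loc})\wedge
\fm{Forget}_0\wedge\nxt\fm{Forget}_1\wedge\nxt\nxt\fm{Main}.
\]

\subsection{From solutions to models}

For $Q\subseteq\{0,1\}^\Sigma$ containing $\one$, the \emph{grid system}
over $Q$ has as runs all maps $r:\nat\to\nat^\Sigma$ such that $r(0)=0$, all
steps $r(n+1)-r(n)$ lie in $Q$, and every coordinate is unbounded. The
\emph{position} of $(r,n)$ is $r(n)$, and its \emph{$A$-position} is the
restriction of $r(n)$ to $A$. Two points are $\sim_a$-related if their
positions agree at $a$. A grid system has perfect recall, no learning and a
unique initial state. Every finite path from $0$ with steps in $Q$ extends
to a run.

\begin{lemma}\label{lem:model}
If the tiling system has a solution $\tau$, then $\theta_T$ is satisfiable
in a grid system.
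\end{lemma}

\begin{proof}
Let $Q$ consist of the vectors whose zero set is free; their restrictions to
$A$ form $P_1$. Let $u_0\in Q$ have zero set $I_0$, and let
$z=2\sum_{w\in Q}w$. Choose a run that reaches $z$ at a point $x_0$, takes
two steps $u_0$ to points $x_1,x_2$, and then alternates the steps $\one$
and $\one-e_b$. Let $o$ be the $A$-position of $x_2$. The atoms hold exactly
as follows:
\begin{itemize}
\item $p_\beta$, for $\beta\in\Z_3^B$, where the position is congruent to
$\beta$ on $B$;
\item $p_t$ at the $A$-positions $o+iu_1+ju_2$ with $\tau(i,j)=t$;
\item $q^i_\gamma$ at points $i$ steps after a point with mark $\gamma$;
\item $g_i$ at points whose run was earlier at $A$-position $o$ and has
since made only steps restricting to $u_1$ or $u_2$, the last one to $u_i$;
\item $f_{G,k}$ at successors of points $x$ such that $x\sim_Bx_k$ for some
$B\in\F$ with $B\subseteq G$.
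\end{itemize}
Every step increments a coordinate in each $B\in\F$, so L1 holds everywhere.
So do L2--L5, by the labelling and because $\tau$ is a solution. Also,
$\fm{Main}$ holds at $x_2$.

Wherever $\fm{Count}$ is required, the $A$-position is a sum of members of
$P_1$ in which each member occurs at least twice. It can therefore be
reached with any prescribed last two steps from $P_1$, and $\fm{Count}$
holds.

Finally, let $G\in\G$. Clearly $x_k\Vdash\E{G}\nxt f_{G,k}$. Partition
$G\setminus I_0$ into free sets $J,J'$. Some run reaches the position of
$x_{k+1}$ by a step with zero set $J$. Within $G$, the point before that
step agrees with $x_k$ exactly on $J'$. As $J'$ is free, $f_{G,k}$ is false
after that step, so $x_{k+1}\Vdash\neg\D{G}f_{G,k}$. Thus
$x_0\Vdash\theta_T$.
\end{proof}

\subsection{From models to solutions}

Let $\theta_T$ hold at a point $x_0$ of a TEM with perfect recall, and let
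$x_1,x_2,\ldots$ be the points following $x_0$. By a \emph{class} we mean a
$\sim_A$-class. We write $[x]$ for the class of $x$ and identify it with its
tuple of local states. For a class $Y=(l_a)_{a\in A}$ and $w\in\nat^A$, let
$Y-w=(l_a-w_a)_{a\in A}$. This tuple may be undefined, and if defined it
need not be a class.

For $i=1,2$, an \emph{$i$-ancestor} of $Y$ is a class of the form $Y-w$ with
$w\in P_i$. An \emph{ancestor} is a 1- or 2-ancestor. We call $Y$
\emph{$i$-full} if $Y-w$ is a class for every $w\in P_i$. Every 1-ancestor
of a 2-full class is 1-full.

A point is \emph{central} if it lies on a run at or after a point of some
$[x_n]$. A class is central if it contains a central point. Two classes are
\emph{adjacent} if they agree on a subset of $A$ that is not free, and
distances between classes refer to this adjacency. A class is \emph{near} if
it is within distance $5$ of a central class. The first conjunct of
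$\theta_T$ ensures that $\fm{Count}$ holds throughout every central class,
and $\fm{Loc}$ throughout every near class.

The \emph{pattern} of a step is the vector in $\{0,1\}^A$ indicating the
agents of $A$ that move. We use the following facts repeatedly.
\begin{description}
\item[F1] If the step from $x$ to $y$ has pattern $v$, then $[x]=[y]-v$.
\item[F2] If $Y-w$ is defined, then every point $(r,n)\in Y$ has
$n\geq\max_aw_a$.
\item[F3] If $B\in\F$ and $y\sim_By'\Vdash\fm{Loc}$, then some agent of $B$
moves in the step into $y$, if there is one. In particular, steps into near
classes have patterns in $P_1$.
\end{description}
The first two follow from perfect recall. For the third, let $x$ precede
$y$. If $x\sim_By$, then L1 at $y'$ gives $x\Vdash\nxt\neg p_\beta$ and
$y\Vdash p_\beta$ for some $\beta$, which is impossible.

\begin{lemma}\label{lem:count}
Let $Y$ be a central class with a 1-ancestor $X$, and let all 1-ancestors of
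$Y$ be near.
\begin{enumerate}
\item $Y$ is 1-full, and its 1-ancestors have pairwise distinct marks.
\item If $X$ is 1-full and all 2-ancestors of $Y$ are near, then $Y$ is
2-full, and its 2-ancestors have pairwise distinct marks.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X=Y-v$, where $v\in P_1$, and let $\gamma$ be the mark of $Y$. We prove
part $i$, for $i=1,2$. Since $v\neq0$, and in part 2 the tuple $Y-v-\one$ is
defined, every point of $Y$ has a point $i$ steps before it. By F1 and F3,
that earlier point lies in an $i$-ancestor of $Y$, which is near. For each
$w\in P_i$, $\fm{Count}$ provides a point of $Y$ satisfying
$q^i_{\gamma-w}$. By L3, some $i$-ancestor has mark $\gamma-w$. The members
of $P_i$ are distinct modulo $3$, so $|P_i|$ different marks occur. There
are at most $|P_i|$ $i$-ancestors, and both assertions follow.
\end{proof}

The next lemma is the means of showing that ancestors are near.

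\begin{lemma}\label{lem:adj}
Let $Y$ and $X=Y-v$ be classes, where $v\in P_1$.
\begin{enumerate}
\item If $Y$ is $i$-full, any two of its $i$-ancestors are within distance
$4$.
\item If $X$ is 1-full, every 1-ancestor of $Y$ is adjacent to $X$ or to a
1-ancestor of $X$.
\item Suppose that $V=\{a\in A\mid v_a=1\}$ does not split. Then every
1-ancestor of $Y$ is adjacent to $X$. If, moreover, $X$ and $Y$ are 1-full,
every 2-ancestor of $Y$ is adjacent to a 1-ancestor of $X$ or of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $A$ does not split, the support $\{a\mid w_a=1\}$ of a vector
$w\in P_1$ is never free.

(1) For $w,w'\in P_1$, the classes $Y-w$ and $Y-\one$ agree on the support
of $w$. Likewise, consecutive members of $Y-w-w'$, $Y-w-\one$,
$Y-\one-\one$ are adjacent. So every $i$-ancestor is within distance $2$ of
$Y-i\one$.

(2) Let $Y-w$ be a 1-ancestor, and let $J=\{a\mid v_a=w_a\}$. If $J$ is not
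free, then $Y-w$ is adjacent to $X$. Otherwise let $w'\in P_1$ have zero set
$J$. Whenever $w_a=1$, we have $v_a+w'_a=1$. So $Y-w$ agrees with the class
$X-w'$ on the support of $w$.

(3) For $w\in P_1$, the tuples $Y-w$ and $X$ agree on $V$ minus the zero set
of $w$. This set is not free, as $V$ does not split. Now let $Y-w$ be a
class with $w\in P_2$, and let $J=\{a\mid w_a\leq1\}$. The coordinatewise
minimum $w'$ of $w$ and $\one$ lies in $P_1$, and $Y-w$ agrees with $Y-w'$
on $J$. It also agrees with $X-\one$ on $V\setminus J$. One of $J$ and
$V\setminus J$ is not free.
\end{proof}

\begin{definition}
A central class $Y$ is \emph{saturated} if, for $i=1,2$, it is $i$-full, its
$i$-ancestors are near and have pairwise distinct marks, and one of its
$i$-ancestors is central.
\end{definition}

\begin{lemma}\label{lem:seed}
The class $O=[x_2]$ is saturated.
\end{lemma}

\begin{proof}
Let $k\in\{0,1\}$, and let $I\subseteq\Sigma$ be the set of agents idle in
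the step from $x_k$ to $x_{k+1}$. It is free by F3. Let $G\in\G$. By
$\fm{Forget}_k$, some $y\sim_Gx_{k+1}$ falsifies $f_{G,k}$. Some agent of
$G$ moves in the step into $x_{k+1}$, so $y$ has a predecessor $x$. By F3,
the set $I'$ of agents of $G$ idle in the step from $x$ to $y$ is free. The
agents of $G\setminus(I\cup I')$ move in both steps, and so have the same
states at $x$ and $x_k$. If this set included a member of $\F$, then
$x_k\Vdash\E{G}\nxt f_{G,k}$ would give $y\Vdash f_{G,k}$. Hence it is free,
and $G\setminus I$ splits.

By $(*)$, the set $A\setminus I$ does not split. So Lemma~\ref{lem:adj}(3)
applies to both steps. All 1-ancestors of $[x_1]$ and of $[x_2]$ are thus
adjacent to central classes, and both classes are 1-full by
Lemma~\ref{lem:count}(1). It follows that all 2-ancestors of $[x_2]$ are
within distance $2$ of central classes, and Lemma~\ref{lem:count}(2)
applies. The ancestors $[x_1]$ and $[x_0]$ are central.
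\end{proof}

\begin{lemma}\label{lem:propagate}
If $x$ is a central point with successor $y$, and $[x]$ is saturated, then
$[y]$ is saturated.
\end{lemma}

\begin{proof}
The class $Y=[y]$ is central, and $X=[x]$ equals $Y-v$ for some $v\in P_1$.
By Lemma~\ref{lem:adj}(1), every ancestor of $X$ is within distance $4$ of a
central class. By Lemma~\ref{lem:adj}(2), the 1-ancestors of $Y$ are
therefore near, and Lemma~\ref{lem:count}(1) applies to $Y$.

Since $Y$ is 1-full, each of its 2-ancestors is a 1-ancestor of a class
$Y-w$ with $w\in P_1$. The class $(Y-w)-v=X-w$ is 1-full. By
Lemma~\ref{lem:adj}(2), applied to $Y-w$ and $X-w$, the 2-ancestor is
adjacent to an ancestor of $X$, and so is near. Thus
Lemma~\ref{lem:count}(2) applies too. Lastly, $X$ is a central 1-ancestor of
$Y$, and a central 1-ancestor of $X$ is a 2-ancestor of $Y$.
\end{proof}

We now extract the grid. Call a point $(r,n)$ \emph{good} if, for some
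$m\leq n$, we have $(r,m)\in O$ and $(r,j)\Vdash g_1\vee g_2$ whenever
$m<j\leq n$. Call a class good if it contains a good point. Good classes are
saturated by Lemmas~\ref{lem:seed} and~\ref{lem:propagate}, and they have
tiles by $\fm{Main}$ and L4.

Let $Y$ be a good class with mark $\gamma$ and tile $t\notin T_i$. By L4, it
contains points satisfying $g_i$. By L5, the predecessor of any such point
satisfies $\fm{Path}$ and lies in the unique 1-ancestor of $Y$ with mark
$\gamma-u_i$. We denote this ancestor by $\partial_iY$. Its tile $t'$
satisfies $(t',t)\in H_i$. If $t\in T_i$, we leave $\partial_iY$ undefined.

\begin{lemma}\label{lem:grid}
Let $Y$ be a good class.
\begin{enumerate}
\item If $\partial_iY$ is defined, it is good.
\item If $\partial_1Y$ and $\partial_2Y$ are defined, then
$\partial_1\partial_2Y=\partial_2\partial_1Y$.
\item Every point of $Y$ satisfying $\fm{Path}$ is good.
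\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the total length of the histories of the local states in
$Y$, which is smaller for ancestors. If $Y=O$, neither $\partial_iY$ is
defined and all points of $Y$ are good.

Let $Y\neq O$ have mark $\gamma$. A good point of $Y$ satisfies some $g_i$
and has a good predecessor. So $X=\partial_iY$ is defined and good. Let
$k=3-i$, and suppose that $Z=\partial_kY$ is defined. By the conditions on
tiling systems, the tile of $X$ is not in $T_k$, and the tile of $Z$ is not
in $T_i$. By the induction hypothesis, $W=\partial_kX$ is good. It is a
2-ancestor of $Y$ with mark $\gamma-u_1-u_2$.

The class $Z$ is near, so by L4 it contains a point $z\Vdash g_i$. As $Z$ is
1-full, $z$ has a predecessor $z'$. This point lies in a 2-ancestor of $Y$,
which is near. By L5, $z'$ satisfies $\fm{Path}$ and $[z']$ has mark
$\gamma-u_1-u_2$. Since $Y$ is saturated, $[z']=W$. By part 3 for $W$, the
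point $z'$ is good, and hence so is $z$. Thus $Z$ is good and
$\partial_iZ=W$, which proves parts 1 and 2.

For part 3, note that the tile of $Y$ is not in $T_1\cap T_2$. A point of
$Y$ satisfying $\fm{Path}$ therefore satisfies some $g_j$. Its predecessor
satisfies $\fm{Path}$ and lies in the good class $\partial_jY$. By the
induction hypothesis the predecessor is good, and so is the point itself.
\end{proof}

\begin{lemma}\label{lem:solution}
If $\theta_T$ is satisfiable under perfect recall, then the tiling system
has a solution.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:grid}, $\partial_1$ and $\partial_2$ are commuting partial
maps on good classes: both composites are defined exactly when the tile lies
outside $T_1\cup T_2$. Let $Y_n=[x_{n+2}]$. By $\fm{Main}$, these classes
are good, $\partial_1Y_{2n+1}=Y_{2n}$ and $\partial_2Y_{2n+2}=Y_{2n+1}$.
Hence $\partial_1^n\partial_2^nY_{2n}=O$. It follows that
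\[
Z(i,j)=\partial_1^{\,n-i}\partial_2^{\,n-j}Y_{2n}\qquad(n\geq i,j)
\]
is defined and independent of $n$. Let $\tau(i,j)$ be its tile. Then $\tau$
respects $H_1$ and $H_2$, and $\tau(0,0)\in T_1\cap T_2$. We have
$Y_{2n}=Z(n,n)$ and $Y_{2n+1}=Z(n+1,n)$, and infinitely many of these have
tiles in $T_*$. Since membership in $T_*$ is invariant along $H_1$, we get
$\tau(0,n)\in T_*$ for infinitely many $n$.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{thm:main}
Let $\F$ be any family of coalitions. Consider $\lang(\F)$ over all TEMs
with perfect recall, or over those that also have a unique initial state.
\begin{enumerate}
\item If $\F$ is tame, satisfiability is decidable.
\item If $\F$ is not tame, satisfiability is $\Sigma^1_1$-complete, so the
valid formulae are not recursively enumerable.
\item The valid formulae are the same as over all TEMs iff $\F$ is tame and
has no singletons.
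\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Theorem~\ref{thm:decidable}. Part 2 follows from
Lemmas~\ref{lem:upper}, \ref{lem:model} and~\ref{lem:solution}. In part 3,
sufficiency is Theorem~\ref{thm:pseudo}. If $\{a\}\in\F$, then
$\K{a}\Box p\to\Box\K{a}p$ is valid under perfect recall~\cite{HMV04} but
not in all TEMs. If $\F$ is not tame, the two sets of validities differ by
part 2, since validity in all TEMs is decidable~\cite{GS09}.
\end{proof}

\begin{corollary}
Let there be $m\geq2$ agents. Under perfect recall:
\begin{enumerate}
\item If $\Sigma\in\F$, satisfiability for $\lang(\F)$ is decidable iff the
agents can be coloured with three colours so that no member of $\F$ is
monochromatic.
\item If $\F$ consists of all coalitions of size at least $k$, where
$1\leq k\leq m$, it is decidable iff $m\leq3(k-1)$.
\item If no member of $\F$ includes another, it is decidable.
\end{enumerate}
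Given $\Sigma$ and a list of the members of $\F$, it is NP-complete to
determine whether satisfiability for $\lang(\F)$ under perfect recall is
decidable.
\end{corollary}

\begin{proof}
If $\Sigma\in\F$, tameness says that $\Sigma$ is a union of three free sets.
This gives part 1, and also part 2, where the free sets are those of size
below $k$. For part 3 take $I=\emptyset$: a proper member splits into one
agent and the rest. Tameness is in NP, since we can guess $I$ and the
splittings. A graph with at least one edge is 3-colourable iff its edges
together with its vertex set form a tame family.
\end{proof}

\begin{example}
Let $\F$ consist of all pairs and triples of four agents. The members of
$\F$ inside any one triple form a tame family. But a free set has at most
one element, and a triple avoiding it does not split. So $\F$ is not tame.
Decidability thus cannot be tested one coalition at a time.
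\end{example}

\section{Coalitions of agents who do not learn}

Under no learning it is the successors of a class that are bounded in
number. They are visible to $\nxt$, so counting needs no help from other
coalitions.

\begin{theorem}\label{thm:nl}
If $\F$ contains a proper coalition $A$, then satisfiability for $\lang(\F)$
over TEMs with no learning is $\Sigma^1_1$-complete. This remains so if
perfect recall, a unique initial state, or both are also required. The lower
bound uses no epistemic operator other than $\D{A}$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, take a tiling
system and fix $b\in A$. Let marks now range over $\Z_4^A$, and put
$u_1=\one$ and $u_2=2\cdot\one-e_b$. With $\lab{\cdot}$ defined as before,
let
\begin{align*}
\fm{Move}_i&=\bigvee_\gamma\big(\lab{\gamma}\wedge\nxt^i\lab{\gamma+u_i}\big),\\
\fm{Cell}&=\bigwedge_\gamma\M\nxt^3\lab{\gamma}\ \wedge\\
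&\qquad\bigvee_{\gamma,t}\Big(\lab{\gamma}\wedge\lab{t}\wedge
\bigwedge_{i=1,2}\M\nxt^i\big(\lab{\gamma+u_i}\wedge
\lab{\{t'\mid(t,t')\in H_i\}}\big)\Big).
\end{align*}
With a further atom $s$, let $\theta$ be
\begin{multline*}
\lab{T_1\cap T_2}\wedge s\wedge\Box(s\leftrightarrow\nxt\neg s)\wedge
\Box\Diamond(s\wedge\lab{T_*})\\
\wedge\Box\big(s\to\fm{Move}_2\wedge\M\Box(\fm{Move}_1\wedge\fm{Cell})\big).
\end{multline*}

Given a solution $\tau$, take the grid system over $\{0,1\}^\Sigma$. Mark
each class by its $A$-position modulo $4$, and let $s$ hold at even times.
Place the tile $\tau(i,j)$ at the $A$-position $iu_1+ju_2$; these positions
are distinct because $|A|\geq2$. Every displacement in $\{0,1,2,3\}^A$ can
be made in three steps, and $u_i$ in $i$ steps, so $\fm{Cell}$ holds
wherever a tile is placed. Hence $\theta$ holds at the start of the run that
alternates the steps $\one$ and $\one-e_b$. The witnesses for the last
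conjunct are runs that continue with steps $\one$.

Conversely, let $\theta$ hold at $(r,n)$ in a TEM with no learning. For a
class $X$, let $N(X)$ be the set of classes of the form $X+w$ with
$w\in\{0,1,2,3\}^A$. It has at most $4^{|A|}$ members. If $\fm{Cell}$ holds
in $X$, every mark occurs in $N(X)$, so members of $N(X)$ are determined by
their marks. For such an $X$, with mark $\gamma$, let $\sigma_iX$ be the
member with mark $\gamma+u_i$. By $\fm{Cell}$, it equals $X+w$ for some
$w\in\{0,\ldots,i\}^A$, and the tiles of $X$ and $\sigma_iX$ are related by
$H_i$.

For each $j$, choose a point in the class of $(r,n+2j)$ satisfying
$\Box(\fm{Move}_1\wedge\fm{Cell})$. Let $Z(i,j)$ be the class reached $i$
steps after it. The formulae $\fm{Move}_1$ and $\fm{Move}_2$ give
\[
Z(i+1,j)=\sigma_1Z(i,j),\qquad Z(0,j+1)=\sigma_2Z(0,j).
\]
Suppose that $Z(i,j+1)=\sigma_2Z(i,j)$. Then $Z(i+1,j+1)$ and
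$\sigma_2Z(i+1,j)$ both lie in $N(Z(i,j))$ and have the same mark, so they
are equal. By induction on $i$, we have $Z(i,j+1)=\sigma_2Z(i,j)$ for all
$i,j$. The tiles of the classes $Z(i,j)$ therefore form a solution.
\end{proof}

\section{Concluding remarks}

We have determined, for every family of coalitions, whether linear-time
reasoning about its distributed knowledge is decidable under perfect recall
without synchrony. We have also shown that under no learning one proper
coalition rules out decidability. Dropping synchrony, which is harmless in
the setting of~\cite{GS09}, thus has opposite effects in the two cases. Over
synchronous systems, a lone operator $\D{\{a,b\}}$ obeys the laws of one
agent's knowledge. Without synchrony, it loses every law due to perfect
recall, while its laws under no learning become $\Pi^1_1$-complete.

Several questions remain. We have not determined the exact complexity for
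each tame family; with two singletons it is non-elementary by~\cite{HV89}.
Lemma~\ref{lem:realize} places a past before the point of evaluation, so our
decidability results do not cover satisfiability at initial points.
Theorem~\ref{thm:nl} uses the definition of no learning from~\cite{HMV04},
and we make no claim about the weaker one in~\cite{HV89}. Finally, it would
be useful to know which families become decidable when the agents' clocks
are assumed to differ by a bounded amount.

\end{document}
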